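\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsfonts,amssymb,cite}
\usepackage[cmex10]{amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{{\bs X}}
\newcommand{\bY}{{\bs Y}}
\newcommand{\bZ}{{\bs Z}}
\newcommand{\bx}{{\bs x}}
\newcommand{\by}{{\bs y}}
\newcommand{\bb}{{\bs b}}
\newcommand{\br}{{\bs r}}
\newcommand{\be}{{\bs\varepsilon}}
\newcommand{\bw}{{\bs\omega}}
\newcommand{\bn}{{\bs\eta}}
\newcommand{\bmu}{{\bs\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On the Cost of Linear Estimation in\\ I.I.D. Non-Gaussian Noise:\\ Dimension-Free Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How close to optimal can a linear estimator be? In Gaussian noise, every Wiener filter is exactly optimal for some source. This paper considers i.i.d. noise with an arbitrary non-Gaussian law of finite variance. We determine the smallest excess mean square error of a filter $K$ over all sources, up to factors that do not depend on the dimension. It is the off-diagonal energy $\sum_{i\ne j}K_{ij}^2$ plus the sum of the scalar costs of the gains $K_{ii}$. The filter is assumed to have bounded norm and to attenuate every pair of samples by a fixed margin, a condition that cannot be dropped. The off-diagonal lower bound is achieved by an explicit estimator that improves on $K$ for every individual signal. Consequently, every finite impulse response filter with memory and with gain at most one is beaten on all inputs by a factor independent of the block length. Least squares is beaten by a constant factor for every design whose leverages stay below one half by a fixed margin. For self-decomposable non-Gaussian noise and bounded source covariance, we also show that the excess error of the Wiener filter bounds the squared Wasserstein distance from the observation to that of a memoryless matched source, again with a constant independent of the dimension.
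\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that a block of $m$ source samples is observed in additive i.i.d. noise and is estimated by applying a matrix $K$ to the observation. If the noise is Gaussian and $K$ is symmetric with eigenvalues in $[0,1)$, then $K$ minimizes the mean square error (MSE) for a suitable Gaussian source. No competitor can therefore do better on all signals. For other noise laws this protection may be lost, and the question is by how much.

The size of the loss is what matters in applications. Linear filters are used on long blocks, with sources whose distributions are largely unknown. It is of little consequence that a filter is not exactly optimal if the loss per sample vanishes with the block length, or if the loss can be recovered only by knowing the source. What one needs is the loss that is incurred for \emph{every} source, on a scale that remains meaningful as $m$ grows.

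Exact optimality was studied by Akyol, Viswanatha and Rose \cite{avr}, whose paper is our starting point. In the scalar case, at signal to noise ratio (SNR) $\gamma$, their matching condition on the characteristic functions of source and noise is $F_X=F_Z^\gamma$. In the vector case they found further independence conditions in a transform domain. Matching was applied to jamming in \cite{arb}, and other losses under Gaussian noise were treated in \cite{bdlp,bdlp2}. In statistics, Cohen \cite{cohen} found all admissible linear estimators for Gaussian noise. Kagan, Linnik and Rao \cite{klr}, and Kagan and Shalaevskii \cite{ks}, characterized the Gaussian law by the admissibility of the sample mean and of least squares. These results are qualitative. Quantitative results include stability theorems for scalar Gaussian and Poisson channels \cite{cpw,dp}, asymptotic comparisons of least squares with M-estimators for Gaussian designs \cite{bbey,dm}, and risk bounds for Stein shrinkage in non-Gaussian noise \cite{fgrs}. Universal denoisers \cite{dude} compete with the best sliding window rule on each individual signal, but this does not say whether that rule is better than a linear one. To our knowledge, no bound of the kind proved here was available for general filters and unrestricted sources.

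We obtain three main results, all for a known non-Gaussian noise law with finite variance. The first two concern filters of bounded norm that attenuate every pair of samples by a fixed margin. This class contains all Wiener filters with bounded SNR per sample. First, we construct an estimator whose MSE is below that of $K$ by at least $c\sum_{i\ne j}K_{ij}^2$ for every signal, where $c>0$ does not depend on $m$. At unit noise variance, this sum is the noise power that the filter carries from one sample to another. A fixed fraction of that power can thus always be recovered, with no information about the source.

Second, we show that this leakage and the scalar mismatch of the diagonal gains account for the entire unavoidable loss, up to constant factors. The $m$-dimensional problem therefore reduces to a scalar one. For infinitely divisible noise and gains in $[0,1)$ the scalar term is zero, and the answer is the leakage alone.

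Third, we turn from the filter to the source. For self-decomposable noise, such as Laplace, logistic or finite variance Student noise, and for bounded source covariance, near-optimality of the Wiener filter forces the observation to be close in Wasserstein distance to that of a source with independent matched samples. This is a dimension-free stability theorem for the vector conditions of \cite{avr}.

Section II sets up the problem. Section III contains the first two results, Section IV their implications, and Section V the third result. Section VI concludes, and the longer proofs are in the appendices.

\section{Review of Linear Estimation and Its Cost}
\subsection{Preliminaries and Notation}
Vectors are boldface columns of length $m$, and matrices are real and $m\times m$ unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semi-definite order. We write $\iota=\sqrt{-1}$.

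Throughout, the noise $\bZ$ has independent components distributed as $Z$, where $\E\{Z\}=0$ and $\E\{Z^2\}=1$. No density and no higher moment is assumed. The characteristic functions of $Z$ and $\bZ$ are $F_Z$ and $F_{\bZ}$. A \emph{source} is any random vector $\bX$ with finite second moments that is independent of $\bZ$, and the observation is $\bY=\bX+\bZ$. A \emph{signal} is a deterministic source $\bx$. The MSE of a measurable estimator $\bs h$ on a signal is
\begin{equation}
J(\bx,\bs h)=\E\|\bx-\bs h(\bx+\bZ)\|^2 .
\end{equation}

For a filter $K$, put $M=I-K$. On the signal $\bx$, the mean error, the residual and the error are
\begin{equation}
\label{basic}
\bb=M\bx,\qquad \br=M\bY,\qquad \be=\bx-K\bY=\br-\bZ .
\end{equation}
Thus $J(\bx,K)=\|\bb\|^2+\|K\|_F^2$. Adding a square integrable correction $\bn$ to $K\bY$ lowers the MSE by
\begin{equation}
\label{gain}
2\E\{\be^T\bn\}-\E\|\bn\|^2 .
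\end{equation}

\subsection{Two Measures of Cost}
The \emph{guaranteed gain} over $K$ and the \emph{least regret} of $K$ are
\begin{align}
G(K)&=\sup_{\bs h}\inf_{\bx\in\R^m}\,[J(\bx,K)-J(\bx,\bs h)],\\
\Gamma(K)&=\inf_{\bX}\,\E\|\E\{\bX|\bY\}-K\bY\|^2 .
\label{regret}
\end{align}
The expectation in (\ref{regret}) is the regret of $K$ for the source $\bX$, that is, its MSE minus the optimal MSE. Averaging over $\bX$ therefore gives
\begin{equation}
\label{weak}
0\le G(K)\le\Gamma(K).
\end{equation}
We will bound $G$ from below and $\Gamma$ from above.

\subsection{The Scalar Case}
For $m=1$ and a gain $k\ne1$, write $g(k)=\Gamma(k)$. The next lemma is a separation argument of a kind that is standard in decision theory \cite{stein55}.

\begin{lemma}
\label{scalar}
For $k\neq1$ we have $G(k)=g(k)\le k^2$. The infimum defining $g(k)$ is attained by a zero mean source for which
\begin{equation}
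\label{power}
\E\{Y^2\}\le (1+|k|)^2/(1-k)^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{appa}. \end{IEEEproof}

Hence $g(k)=0$ exactly when some source makes $kY$ optimal, which is the matching problem of \cite{avr}. If $Z$ is infinitely divisible and $0\le k<1$, then $F_Z^{k/(1-k)}$ is the characteristic function of such a source \cite[Theorem 2 and Corollary 2]{avr}. In that case $g$ vanishes on $[0,1)$.

\section{Conditions for Near-Optimality of Linear Estimation}
Define the \emph{leakage} of $K$ by
\begin{equation}
\Lambda(K)=\sum_{i\ne j}K_{ij}^2 .
\end{equation}
For $0<\alpha\le1\le L$, let $\mathcal K(\alpha,L)$ be the class of square matrices, of any size, such that $\|K\|\le L$ and
\begin{equation}
\label{pair}
\bx^TK\bx\le(1-\alpha)\|\bx\|^2
\end{equation}
for every $\bx$ with \emph{at most two} nonzero components. Such a filter need not be symmetric, and it may pass a large subspace without attenuation. We set $\ell=1+L$, so that $\|M\|\le\ell$ and $\alpha\le M_{ii}\le\ell$.

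\subsection{A Gain on Every Signal}
For $|t|\le1$ we have $|F_Z(t)-1|\le1/2$, so we may define the complex tilted mean and variance
\begin{equation}
\mu(t)=\frac{\E\{Ze^{\iota tZ}\}}{F_Z(t)},\quad
v(t)=\frac{\E\{Z^2e^{\iota tZ}\}}{F_Z(t)}-\mu(t)^2 .
\end{equation}
They are continuous, $v=-(\log F_Z)''$, $v(0)=1$, and
\begin{equation}
\label{mv}
|\mu(t)|\le2|t|,\qquad |v(t)|\le6 .
\end{equation}
With $q=1-\alpha/(2\ell)$, we measure non-Gaussianity by
\begin{equation}
\label{beta}
\beta=\max_{|t|\le\alpha/\ell}\Big\{|v(t)-1|-\max_{|s|\le q|t|}|v(s)-1|\Big\}.
\end{equation}

If $Z$ is not Gaussian, then $0<\beta\le7$. Indeed, if $v$ were equal to $1$ near the origin, then $F_Z(t)=e^{-t^2/2}$ there. The noise would have Gaussian moments and hence be Gaussian. So $|v-1|$ has a positive maximum on $[-\alpha/\ell,\alpha/\ell]$, and a maximizer of smallest modulus makes the expression in braces positive.

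\begin{theo}
\label{main}
Let $Z$ be non-Gaussian, and put
\begin{equation}
\label{c}
c=c_0\,\beta^2\alpha^4\ell^{-8},
\end{equation}
where $c_0>0$ is an absolute constant. For every $m$ and every $K\in\mathcal K(\alpha,L)$ of size $m$, there is an estimator $\bs h(\by)=K\by+\bn(\by-K\by)$ such that, for all $\bx\in\R^m$,
\begin{equation}
\label{maineq}
J(\bx,K)-J(\bx,\bs h)\ge c\,\Lambda(K)\Big(1+\frac{\|\bx-K\bx\|^2}{m}\Big).
\end{equation}
\end{theo}
\begin{IEEEproof} See Appendix \ref{appc}, where $\bn$ is given explicitly in terms of $K$ and $F_Z$. \end{IEEEproof}

The difficulty is that the signal is unrestricted, so a correction that helps one signal may harm another. The following identity supplies corrections whose first order effect depends on the signal only through a phase. It plays the part that Gaussian integration by parts plays in \cite{stein81}.

\begin{lemma}
\label{identity}
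Let $A^T=-A$ and $\|\bw\|\le1$. Let $\bmu$ have components $\mu(\omega_j)$, and let $\Sigma=\diag(v(\omega_j))$. For every signal $\bx$,
\begin{equation}
\label{id}
\E\Big\{\frac{e^{\iota\bw^T\bY}}{F_{\bZ}(\bw)}\,\be^TA(\br-\bmu)\Big\}
=-e^{\iota\bw^T\bx}\tr(AM\Sigma).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By (\ref{basic}), $\be=(\br-\bmu)-(\bZ-\bmu)$. Antisymmetry gives
\[
\be^TA(\br-\bmu)=-(\bZ-\bmu)^TA(\br-\bmu).
\]
The vector $\br-\bmu$ is $M(\bZ-\bmu)$ plus a constant. Under the complex weight $e^{\iota\bw^T\bZ}/F_{\bZ}(\bw)$, independence shows that $\bZ-\bmu$ integrates to zero and that $(\bZ-\bmu)(\bZ-\bmu)^T$ integrates to $\Sigma$. This proves (\ref{id}).
\end{IEEEproof}

For symmetric $K$, the trace in (\ref{id}) vanishes for all antisymmetric $A$ exactly when $K$ commutes with $\Sigma$. Gaussian noise has $\Sigma=I$ and offers no gain. For any other noise, $\Sigma$ can be given unequal diagonal entries, and the trace then detects the off-diagonal entries of $K$. The proof uses one such correction per sample and shows that their total power is of order $\Lambda(K)$, even when this is much smaller than $m$.

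\subsection{Reduction to the Scalar Problem}
The next theorem shows that leakage and scalar mismatch are the only causes of loss.

\begin{theo}
\label{two}
Let $Z$ be non-Gaussian, $K\in\mathcal K(\alpha,L)$, and $c$ as in (\ref{c}). Then
\begin{align}
\max\Big\{c\Lambda(K),\sum_i g(K_{ii})\Big\}&\le G(K)\le\Gamma(K)\nonumber\\
&\le\frac{\ell^2}{\alpha^2}\Lambda(K)+\sum_i g(K_{ii}).
\end{align}
In particular, $G(K)$ and $\Gamma(K)$ are both comparable to
\[
\sum_{i\ne j}K_{ij}^2+\sum_i g(K_{ii}),
\]
with factors that depend only on the noise law, $\alpha$ and $L$.
\end{theo}
\begin{IEEEproof}
Theorem \ref{main} gives $G(K)\ge c\Lambda(K)$. For the other lower bound, consider the normalized residual $U_i=r_i/M_{ii}$. It has the form $U_i=T_i+Z_i$, where $T_i$ is independent of $Z_i$. Moreover,
\[
\varepsilon_i=M_{ii}U_i-Z_i=T_i-K_{ii}U_i .
\]
Given $T_i$, this is the error of the scalar filter $K_{ii}$ on the signal $T_i$ with observation $U_i$. By Lemma \ref{scalar}, for any $\delta>0$ some function of $U_i$ lowers the MSE of the $i$th component by at least $g(K_{ii})-\delta$, whatever the value of $T_i$. Summing over $i$ gives $G(K)\ge\sum_ig(K_{ii})$.

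For the upper bound, take independent $X_i$, where $X_i$ is the source of Lemma \ref{scalar} for the gain $K_{ii}$. The $i$th component of $\E\{\bX|\bY\}-K\bY$ is
\[
\big(\E\{X_i|Y_i\}-K_{ii}Y_i\big)-\sum_{j\ne i}K_{ij}Y_j .
\]
The terms are independent with zero mean, and $\E\{Y_j^2\}\le\ell^2/\alpha^2$ by (\ref{power}). Adding their variances and using (\ref{weak}) completes the proof.
\end{IEEEproof}

Thus filters $K^{(m)}\in\mathcal K(\alpha,L)$ of size $m$ have vanishing regret per sample for some sequence of sources if and only if $\Lambda(K^{(m)})=o(m)$ and $\sum_ig(K^{(m)}_{ii})=o(m)$.

{\bf Example 1}: The margin in (\ref{pair}) is needed, and a margin on the diagonal alone does not suffice. Let $K$ be the orthogonal projection on the span of $(1,-1)^T$. It has $K_{ii}=1/2$ and $\Lambda(K)=1/2$, and it satisfies (\ref{pair}) only with $\alpha=0$. We claim that $\Gamma(K)=0$ for every noise law.

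Take $\bX=(\xi/2,-\xi/2)^T$ with $\xi$ uniform on $[-T,T]$, and put $U=Z_1-Z_2$. The error is $(-U/2,U/2)^T$, and the observation is equivalent to $(Z_1+Z_2,\,\xi+U)$. Given $Z_1+Z_2$ and $|U|$, the two signs of $U$ are equally likely. They remain so after $\xi+U$ is observed, provided that $|\xi+U|<T-|U|$. The regret is therefore at most $\E\{U^2\min(1,2|U|/T)\}$, which tends to zero as $T\to\infty$. Direct sums give examples in every even dimension.

{\bf Remark}: Suppose the noise is $Q\bZ$ with $Q$ invertible. Multiplying the observation by $Q^{-1}$ shows that the least regret of $K$ lies between $\|Q^{-1}\|^{-2}$ and $\|Q\|^2$ times $\Gamma(Q^{-1}KQ)$. Theorem \ref{two} then applies in the transform domain whenever $Q^{-1}KQ\in\mathcal K(\alpha,L)$.

\section{Implications of the Bounds}
In the corollaries of this section $Z$ is non-Gaussian, and $c$ is the constant (\ref{c}) with $L=1$ and the indicated value of $\alpha$.

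We begin with Wiener filtering. For a zero mean source with covariance $R_X$, let $K=R_X(I+R_X)^{-1}$. Let $\Delta(\bX)$ be the regret of this filter, that is, the best linear MSE minus the optimal MSE.

\begin{cor}
\label{wiener}
For every zero mean source with $\E\{X_i^2\}\le\gamma$ for all $i$,
\begin{equation}
\Delta(\bX)\ge c\sum_{i\ne j}K_{ij}^2,\qquad \alpha=\frac1{1+2\gamma}.
\end{equation}
In particular, let $\{X_n\}$ be zero mean and wide sense stationary, with variance at most $\gamma$ and spectral density $S$. Put $H=S/(1+S)$ and $\bar H=\frac1{2\pi}\int_{-\pi}^{\pi}H$. On blocks of length $m$,
\begin{align}
\limsup_{m\to\infty}\frac1m\E\|\bX&-\E\{\bX|\bY\}\|^2\nonumber\\
&\le\bar H-\frac{c}{2\pi}\int_{-\pi}^{\pi}(H(\omega)-\bar H)^2d\omega .
\label{spectral}
\end{align}
\end{cor}
\begin{IEEEproof}
Here $\|K\|\le1$ and $M=(I+R_X)^{-1}$. For a unit vector $\bx$ with at most two nonzero components, the Cauchy--Schwarz inequality gives
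\[
1\le(\bx^TM\bx)\,\bx^T(I+R_X)\bx\le(1+2\gamma)\,\bx^TM\bx .
\]
So (\ref{pair}) holds, and $\Delta(\bX)\ge\Gamma(K)\ge c\Lambda(K)$.

In the stationary case, let $H_{m,i}$ be the frequency response of row $i$ of $K$, centered at $i$. As $\min(i,m-i)\to\infty$, the linear estimate of $X_i$ from the block converges in mean square to the linear estimate from the entire process. This means that $\int|H_{m,i}-H|^2(1+S)\to0$. All rows have norm at most one, so Parseval's identity gives $\Lambda(K)/m\to\frac1{2\pi}\int(H-\bar H)^2$. Likewise the linear MSE per sample, $\tr K/m$, tends to $\bar H$.
\end{IEEEproof}

The term $\bar H$ in (\ref{spectral}) is the classical Wiener error. Unless the spectrum is flat, no source with that spectrum can approach it. The next corollary uses no source model at all.

\begin{cor}
\label{fir}
Let $k_{-n},\dots,k_n$ be real taps whose frequency response satisfies $|H(\omega)|\le1$, and suppose that $\rho=\sum_{j\ne0}k_j^2>0$. Let $K$ be circular convolution with these taps on blocks of length $m>2n$. Then
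\[
\alpha=\min\Big\{1,\;1-k_0-\tfrac12\max_{j\ge1}|k_j+k_{-j}|\Big\}>0,
\]
and there is a time invariant rule $\bs h$ with a window of $6n+1$ samples, the same for all $m$, such that
\begin{equation}
J(\bx,\bs h)\le(1-c\rho)\,J(\bx,K)\quad\text{for all }\bx\in\R^m .
\end{equation}
\end{cor}
\begin{IEEEproof}
The function $1-\re H$ is nonnegative. It is not identically zero, since that would force $H\equiv1$. Hence, for $j\ge1$,
\[
1-k_0\mp\frac{k_j+k_{-j}}2=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\re H)(1\pm\cos j\omega)\,d\omega>0 .
\]
Thus $\alpha>0$ and $K\in\mathcal K(\alpha,1)$. Apply (\ref{maineq}), using $\Lambda(K)=\rho m$ and $J(\bx,K)\le\|\bb\|^2+m$. For this $K$, the coefficients of the construction in Appendices \ref{appb} and \ref{appc} are shift invariant and do not depend on $m$. The $i$th components of $\br$, $\bn_1$ and $\bn_2$ there involve observations within distance $n$, $2n$ and $3n$ of $i$, respectively.
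\end{IEEEproof}

We next obtain a quantitative form of the theorems of \cite{klr,ks}, valid for fixed designs of any size.

\begin{cor}
\label{ls}
Let the signal lie in a $d$-dimensional subspace, and let $K$ be the orthogonal projection on it, so that least squares has MSE $d$. If all leverages satisfy $K_{ii}\le(1-\alpha)/2$ for some $\alpha>0$, then there is an unbiased estimator with values in the subspace whose MSE is at most $(1-c/2)d$ on the whole subspace.
\end{cor}
\begin{IEEEproof}
Each $2\times2$ principal submatrix of $K$ is positive semi-definite with trace at most $1-\alpha$, so (\ref{pair}) holds. Also, $\Lambda(K)=\sum_iK_{ii}(1-K_{ii})\ge d/2$. On the subspace we have $\br=M\bZ$, so the bias of the estimator of Theorem \ref{main} is a known constant. Subtracting it and projecting on the subspace cannot increase the MSE.
\end{IEEEproof}

By Example 1, whose sources lie in the range of the projection, the threshold $1/2$ for the leverages cannot be raised. We close this section by examining the dependence on the noise.

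\begin{lemma}
\label{fisher}
Suppose that $Z$, Gaussian or not, has an absolutely continuous density with finite Fisher information $\mathcal I$. If $K$ is symmetric and $0\preceq K\preceq I$, then $\Gamma(K)\le(1-1/\mathcal I)\tr K^2$.
\end{lemma}
\begin{IEEEproof}
Let $k_j$ be the eigenvalues of $K$. Take a zero mean Gaussian source whose covariance has the same eigenvectors, with eigenvalues $s_j>0$. By the van Trees inequality \cite{gl}, the optimal MSE is at least $\sum_j(s_j^{-1}+\mathcal I)^{-1}$. The regret is therefore at most
\[
\sum_j\Big[(1-k_j)^2s_j+k_j^2-\frac{s_j}{1+\mathcal Is_j}\Big].
\]
Let $s_j$ tend to $k_j/((1-k_j)\mathcal I)\in[0,\infty]$.
\end{IEEEproof}

Gaussian noise has $\mathcal I=1$, so it is the only noise law for which no bound of the form (\ref{maineq}) holds with $c>0$.

{\bf Example 2}: Let $Z$ be a standardized gamma variable of shape $\kappa>2$. Then $1-1/\mathcal I=2/\kappa$ and $v(t)=(1-\iota t/\sqrt\kappa)^{-2}$. As $\kappa\to\infty$, $\sqrt\kappa\,|v(t)-1|\to2|t|$ uniformly on $[-1,1]$, and so $\sqrt\kappa\,\beta\to\alpha^2/\ell^2$. For the projections of Corollary \ref{ls} with fixed $\alpha$, Theorem \ref{main} and Lemma \ref{fisher} show that $G(K)$ and $\Gamma(K)$ have exact order $d/\kappa$ for large $\kappa$, uniformly over the design. The exponent of $\beta$ in (\ref{c}) is therefore optimal.

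\section{Extension to the Source Distribution}
So far we have asked which filters can be nearly optimal. We now ask what near-optimality implies about the source. The quadratic Wasserstein distance $\mathcal W_2$ between two laws is the smallest root mean square distance between random vectors having those laws.

{\bf Definition \cite{sato}}: $Z$ is self-decomposable if, for each $s\in(0,1)$, there is a characteristic function $F_s$ such that $F_Z(\omega)=F_Z(s\omega)F_s(\omega)$.

In that case $F_Z$ and $F_s$ are infinitely divisible \cite[Proposition 15.5]{sato}. They have no zeros, and all their positive powers are characteristic functions. The Laplace, logistic, gamma and Student laws are self-decomposable \cite{svh}.

\begin{theo}
\label{stab}
Let $Z$ be self-decomposable and non-Gaussian. Let $\bX$ be a zero mean source with $R_X\preceq\gamma I$, and let $K$ be its Wiener filter. Let $\bX^*$ be the matched source with independent components and characteristic functions $F_Z^{\gamma_i}$, where $\gamma_i=K_{ii}/(1-K_{ii})$. Then
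\begin{equation}
\mathcal W_2^2(\bX+\bZ,\;\bX^*+\bZ)\le C\,\Delta(\bX),
\end{equation}
where $C$ depends only on $\gamma$ and the noise law.
\end{theo}

The proof uses Theorem \ref{main} to replace $K$ by its diagonal, and then interpolates between the two observations. The second step adapts the Gaussian interpolation arguments of \cite{ov,lnp}. The corresponding semigroup for self-decomposable laws appears in Stein's method in \cite{ah}. We need the following fact.

Theorem \cite[Theorem 8.3.1]{ags}: Let $P_s$, $0\le s\le1$, be a weakly continuous family of laws on $\R^m$ with finite second moments. If $\partial_sP_s+\nabla\cdot(\bs u_sP_s)=0$ in the sense of distributions for a Borel vector field $\bs u_s$, then $\mathcal W_2(P_0,P_1)\le\int_0^1\|\bs u_s\|_{L^2(P_s)}ds$.

\begin{IEEEproof}[Proof of Theorem \ref{stab}]
Let $K_0$ be the diagonal part of $K$, let $M_0=I-K_0$, and define
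\[
\bs D=M_0^{-1}\big(\E\{\bX|\bY\}-K_0\bY\big)=\E\{\bY-M_0^{-1}\bZ\,|\,\bY\}.
\]
We have $\|M_0^{-1}\|\le1+\gamma$, and $\E\{\bX|\bY\}-K\bY$ is orthogonal to all linear functions of $\bY$. With $c$ from Corollary \ref{wiener},
\begin{align}
\E\|\bs D\|^2&\le(1+\gamma)^2\big[\Delta(\bX)+(1+\gamma)\Lambda(K)\big]\nonumber\\
&\le(1+\gamma)^2\Big(1+\frac{1+\gamma}{c}\Big)\Delta(\bX).
\label{dbound}
\end{align}

The characteristic function of $\bX^*+\bZ$ is $F_*(\bw)=\prod_iF_Z(\omega_i)^{1/M_{ii}}$. By independence,
\[
\iota\E\{Z_ie^{\iota\bw^T\bY}\}=F_{\bY}(\bw)(\log F_Z)'(\omega_i),
\]
and hence
\begin{equation}
\label{defect}
\nabla F_{\bY}(\bw)-F_{\bY}(\bw)\nabla\log F_*(\bw)=\iota\E\{\bs De^{\iota\bw^T\bY}\}.
\end{equation}
For $s\in[0,1]$, let $\bs U_s$ be independent of $\bY$ with characteristic function $F_*(\bw)/F_*(s\bw)$. It exists by self-decomposability, and it has finite second moments because this function is twice continuously differentiable. Put $\bY_s=s\bY+\bs U_s$. Then $\bY_1=\bY$, and $\bY_0$ has the law of $\bX^*+\bZ$. By (\ref{defect}),
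\[
\frac{\partial}{\partial s}\Big[F_{\bY}(s\bw)\frac{F_*(\bw)}{F_*(s\bw)}\Big]
=\iota\E\{\bw^T\bs D\,e^{\iota\bw^T\bY_s}\}.
\]
Fourier inversion gives $\frac{d}{ds}\E\{f(\bY_s)\}=\E\{\bs D^T\nabla f(\bY_s)\}$ for all smooth $f$ of compact support. The laws of $\bY_s$ thus satisfy the continuity equation with $\bs u_s(\by)=\E\{\bs D|\bY_s=\by\}$. A jointly Borel version is obtained by drawing $s$ uniformly from $[0,1]$ and conditioning on $(s,\bY_s)$. Jensen's inequality and the cited theorem give $\mathcal W_2^2(\bY_0,\bY_1)\le\E\|\bs D\|^2$, and (\ref{dbound}) completes the proof.
\end{IEEEproof}

The theorem fails for Gaussian noise, where every correlated Gaussian source has $\Delta(\bX)=0$.

\section{Conclusion}
For i.i.d. non-Gaussian noise of finite variance, and for bounded filters that attenuate every pair of samples by a fixed margin, we determined the unavoidable cost of linear estimation up to factors independent of the dimension. It is the leakage between samples plus the scalar mismatch of the diagonal gains. An explicit estimator recovers a fixed fraction of the leakage on every signal. For self-decomposable non-Gaussian noise and bounded source covariance, the same estimate gives dimension-free stability of the matching conditions. The construction uses knowledge of the noise law. The constant $c_0$ that we obtain is very small, and the best constants remain unknown.

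\appendices
\section{Proof of Lemma \ref{scalar}}
\label{appa}
The source $X=0$ and (\ref{weak}) give $G(k)\le g(k)\le k^2$. Consider the corrections $\eta(y)=\lambda(1-k)y+\zeta(y)$, where $\lambda\in\R$ and $\zeta$ is bounded and continuous. Let $f_\eta(x)$ be the gain (\ref{gain}) on the signal $x$, and let $w(x)=1+(1-k)^2x^2$. The function
\[
u_\eta=(f_\eta-G(k))/w
\]
extends continuously to the compact space $\R\cup\{\infty\}$, with $u_\eta(\infty)=2\lambda-\lambda^2$. It cannot be strictly positive on that space, since then $\inf_xf_\eta(x)>G(k)$.

The map $\eta\mapsto u_\eta$ is pointwise concave. The continuous functions that lie below some $u_\eta$ therefore form a convex set, and this set is disjoint from the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $\R\cup\{\infty\}$ with $\int u_\eta\,d\nu\le0$ for all $\eta$. Taking $\lambda=1$ shows that $\nu(\R)>0$.

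Let $X$ have law proportional to $\nu(dx)/w(x)$ on $\R$. It has a finite second moment. Taking $\lambda=0$ gives
\[
\E\{2(X-kY)\zeta(Y)-\zeta(Y)^2\}\le G(k)
\]
for all bounded continuous $\zeta$. These functions are dense in $L^2$ of the law of $Y$, so the supremum of the left side is the regret of $k$ for $X$. Hence $g(k)=G(k)$, and $X$ attains the infimum.

Centering $X$ centers $\E\{X-kY|Y\}$ and cannot increase the regret, so we may take $\E\{X\}=0$. Put $P=\E\{Y^2\}\ge1$. Since $X-kY=(1-k)Y-Z$,
\[
|(1-k)P-1|=|\E\{(X-kY)Y\}|\le\sqrt{g(k)P}\le|k|\sqrt P .
\]
Thus $|1-k|P\le(1+|k|)\sqrt P$, which is (\ref{power}).

\section{From a First Order Gain to an Estimator}
\label{appb}
A correction obtained from Lemma \ref{identity} may have the wrong sign, and may have large power, when $\bb$ is large. The following lemma adds two terms that compensate for these effects.

\begin{lemma}
\label{complete}
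Let $\|M\|\le\ell$, with $\ell\ge1$, and let $B\ge1$. Let $A$ be a real matrix valued function of $\br$ with $\|A\|\le B$, and $\bs a$ a bounded real vector valued function of $\br$, both measurable. Put $\bn_1=A\br-\bs a$. Suppose there are numbers $w_i\in[0,B]$ and $E_0$, with $0<W=\sum_iw_i\le E_0$, such that for every signal
\begin{align}
\E\{\be^T\bn_1\}&\ge\sum_iw_i\big(1-b_i^2/2\big),\label{h1}\\
\E\|A\bZ-\bs a\|^2&\le E_0 .\label{h2}
\end{align}
Set $p_i=w_i+W/m$, $\lambda=W/(2E_0)$, $\delta=\lambda/(16B^2\ell^2)$, and
\[
\bn_0=\diag(p_i)\,\br,\qquad \bn_2=A^T\bn_1 .
\]
Then the estimator $\bs h=K\bY+\delta(\bn_0+\bn_1+\lambda\bn_2)$ satisfies, for every signal,
\begin{equation}
\label{comp}
J(\bx,K)-J(\bx,\bs h)\ge\frac{W^2}{128B^2\ell^2E_0}\Big(1+\frac{\|\bb\|^2}m\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix the signal, and put
\[
Q=W+\sum_ip_ib_i^2,\qquad P=\E\|\bn_1\|^2 .
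\]
Since $\be=\bb-K\bZ$ and $\br=\bb+M\bZ$,
\[
\E\{\varepsilon_ir_i\}=b_i^2-K_{ii}(1-K_{ii})+\sum_{j\ne i}K_{ij}^2\ge b_i^2-\tfrac14 .
\]
Together with (\ref{h1}) and $\sum_ip_i=2W$, this gives $\E\{\be^T(\bn_0+\bn_1)\}\ge Q/2$. Next, $A\be=\bn_1-(A\bZ-\bs a)$, so (\ref{h2}) gives
\[
\E\{\be^T\bn_2\}=\E\{(A\be)^T\bn_1\}\ge P-\sqrt{PE_0}\ge\frac{P-E_0}2 .
\]
As $\lambda E_0/2=W/4\le Q/4$, the sum $\bn=\bn_0+\bn_1+\lambda\bn_2$ satisfies
\begin{equation}
\label{first}
2\E\{\be^T\bn\}\ge Q/2+\lambda P .
\end{equation}

To bound its power, use $p_i\le2B$ and $\E\{r_i^2\}\le b_i^2+\ell^2$, which give $\E\|\bn_0\|^2\le4B\ell^2Q$. Also, $\E\|\bn_1+\lambda\bn_2\|^2\le4B^2P$. Hence
\begin{equation}
\label{second}
\E\|\bn\|^2\le8B^2\ell^2(Q+P).
\end{equation}
By (\ref{gain}), (\ref{first}), (\ref{second}) and $\lambda\le1/2$, the gain of $\delta\bn$ is at least
\[
\delta\Big[\frac Q2+\lambda P-\frac\lambda2(Q+P)\Big]\ge\frac{\delta Q}4 .
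\]
Finally, $Q\ge W(1+\|\bb\|^2/m)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}
\label{appc}
We may assume that $\Lambda(K)>0$. We will verify the hypotheses of Lemma \ref{complete} with $B=12\ell^2/\alpha$ and
\begin{equation}
\label{goal}
\frac{W^2}{E_0}\ge\frac{\beta^2\alpha^2}{960\,\ell^2}\,\Lambda(K).
\end{equation}
The theorem then follows from (\ref{comp}), with $c_0^{-1}=960\cdot128\cdot144$. Recall that $\ell\ge2$, $\alpha\le1$ and $\beta\le7$.

\subsection{Selecting Entries}
Let $N=M-M^T$. Define $V_{ij}=M_{ij}$ if $i\ne j$ and $|M_{ij}|\le M_{ii}-\alpha/2$, and $V_{ij}=0$ otherwise. Then
\begin{equation}
\label{ratio}
V_{ij}\ne0\quad\Longrightarrow\quad|M_{ij}|\le qM_{ii}.
\end{equation}

The off-diagonal part of $M$ has norm at most $2\ell$. Each discarded off-diagonal entry exceeds $\alpha/2$ in modulus. In any row or column, the moduli of the discarded entries therefore sum to at most $2\ell^2/\alpha$. By the Schur test,
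\begin{equation}
\label{vnorm}
\|V\|\le2\ell+2\ell^2/\alpha\le3\ell^2/\alpha .
\end{equation}

Consider an unordered pair of distinct indices, labeled so that $M_{ii}\ge M_{jj}$. Condition (\ref{pair}), applied to vectors with entries $1$ and $\pm1$ in these positions, gives $|M_{ij}+M_{ji}|\le2M_{ii}-2\alpha$. If $|N_{ij}|\le\alpha$, it follows that $V_{ij}=M_{ij}$, and so $M_{ij}^2+M_{ji}^2\le3V_{ij}^2+2N_{ij}^2$. If $|N_{ij}|>\alpha$, then $M_{ij}^2+M_{ji}^2\le2\ell^2N_{ij}^2/\alpha^2$. Summing over pairs,
\begin{equation}
\label{split}
\Lambda(K)\le3\|V\|_F^2+\frac{\ell^2}{\alpha^2}\|N\|_F^2 .
\end{equation}

\subsection{Filters Far from Symmetric}
Suppose first that $\|N\|_F\ge\beta\|V\|_F/12$. In this case a linear correction suffices, as one would expect from \cite{cohen}. Take $A=N$ and $\bs a=\bs 0$. Lemma \ref{identity} with $\bw=\bs0$ gives
\[
\E\{\be^T\bn_1\}=-\tr(NM)=\|N\|_F^2/2 .
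\]
The hypotheses of Lemma \ref{complete} hold with $w_i=\frac12\sum_jN_{ij}^2\le2\ell^2$ and $E_0=\|N\|_F^2$, since $\|N\|\le2\ell$ and $N\ne0$ by (\ref{split}). Here $W^2/E_0=\|N\|_F^2/4$, while (\ref{split}) gives
\[
\beta^2\Lambda(K)\le\Big(432+49\frac{\ell^2}{\alpha^2}\Big)\|N\|_F^2\le157\frac{\ell^2}{\alpha^2}\|N\|_F^2 .
\]
This proves (\ref{goal}). From now on we assume that
\begin{equation}
\label{case2}
\|N\|_F<\beta\|V\|_F/12 .
\end{equation}

\subsection{The Nonlinear Correction}
Fix a maximizer $t$ in (\ref{beta}). For each $i$, let $\bw_i$ be the vector with components
\[
\omega_{ij}=tM_{ij}/M_{ii}.
\]
Then $\omega_{ii}=t$ and $|\omega_{ij}|\le|M_{ij}|/\ell$. It follows that
\begin{equation}
\label{freq}
\|\bw_i\|\le1,\quad|F_{\bZ}(\bw_i)|\ge\tfrac12,\quad\sum_j|\omega_{ij}\omega_{ji}|\le1 .
\end{equation}
Let $\bmu_i$ and $\Sigma_i$ be the vector and the matrix of Lemma \ref{identity} at $\bw_i$. By (\ref{mv}), $\|\bmu_i\|\le2$. Let $\bs e_i$ be the $i$th coordinate vector, let $\bs v_i^T$ be the $i$th row of $V$, and put
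\begin{align}
A_i&=\bs e_i\bs v_i^T-\bs v_i\bs e_i^T,\nonumber\\
\tau_i&=\tr(A_iM\Sigma_i)=\sum_jV_{ij}\big[M_{ji}v(t)-M_{ij}v(\omega_{ij})\big].
\label{tau}
\end{align}
Set $w_i=|\tau_i|$, and choose $\sigma_i\in\mathbb C$ with $|\sigma_i|=1$ and $-\sigma_i\tau_i=w_i$. Define
\begin{align}
\phi_i&=\sigma_i\frac{e^{\iota\bw_i^T\bY}}{F_{\bZ}(\bw_i)}=\sigma_i\frac{e^{\iota tr_i/M_{ii}}}{F_{\bZ}(\bw_i)},\\
A&=\re\sum_i\phi_iA_i,\qquad\bs a=\re\sum_i\phi_iA_i\bmu_i .
\end{align}
These are bounded functions of $\br$, and $|\phi_i|\le2$. With $\Phi=\diag(\re\phi_i)$ we have $A=\Phi V-V^T\Phi$, so $\|A\|\le4\|V\|\le B$ by (\ref{vnorm}). Also, $w_i\le12\ell^2\le B$ by (\ref{mv}) and (\ref{tau}).

\subsection{Its Correlation with the Error}
We have $\bn_1=\re\sum_i\phi_iA_i(\br-\bmu_i)$. Applying Lemma \ref{identity} to each term gives the exact formula
\[
\E\{\be^T\bn_1\}=\sum_iw_i\cos(tb_i/M_{ii}).
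\]
Since $|t|\le M_{ii}$, this implies (\ref{h1}). To estimate $W$, rewrite (\ref{tau}) as
\[
\tau_i=\sum_jV_{ij}^2\big[(v(t)-1)-(v(\omega_{ij})-1)\big]-v(t)\sum_jV_{ij}N_{ij}.
\]
By (\ref{ratio}), only frequencies with $|\omega_{ij}|\le q|t|$ contribute to the first sum. By (\ref{beta}) and (\ref{mv}), the modulus of that sum lies between $\beta\|\bs v_i\|^2$ and $12\|\bs v_i\|^2$. The moduli of the second terms add up over $i$ to at most $6\|V\|_F\|N\|_F$. With (\ref{case2}), we obtain
\begin{equation}
\label{wbound}
\tfrac12\beta\|V\|_F^2\le W\le16\|V\|_F^2 .
\end{equation}

\subsection{Its Noise Power}
Let $\bs\xi$ have components $\xi_i=\phi_i\,(Z_i-\mu(t))$. Then
\begin{equation}
\label{noise}
A\bZ-\bs a=\re\Big[\sum_i\bs e_i\,\phi_i\,\bs v_i^T(\bZ-\bmu_i)-V^T\bs\xi\Big].
\end{equation}
Since $\E|\bs v_i^T(\bZ-\bmu_i)|^2\le5\|\bs v_i\|^2$, the sum over $i$ has mean square norm at most $20\|V\|_F^2$.

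For the second term, consider the Hermitian matrix $\Xi$ with entries $\Xi_{ij}=\E\{\xi_i\bar\xi_j\}$. Its diagonal entries are at most $20$, because $\E|Z-\mu(t)|^2\le5$. Define
\[
\chi(s)=\E\{(Z-\mu(t))e^{\iota(t-s)Z}\}.
\]
The definition of $\mu$ gives $\chi(0)=0$, so
\[
|\chi(s)|\le|s|\,\E\{|Z|\,|Z-\mu(t)|\}\le\sqrt5\,|s| .
\]
For $i\ne j$, the expectation $\Xi_{ij}$ factors over the independent noise samples. Sample $i$ contributes $\chi(\omega_{ji})$, and sample $j$ contributes $\overline{\chi(\omega_{ij})}$. Every other sample contributes a value of $F_Z$, and the deterministic factor has modulus at most $4$. Hence
\[
|\Xi_{ij}|\le20\,|\omega_{ij}\omega_{ji}|\qquad(i\ne j).
\]
By (\ref{freq}), every absolute row sum of $\Xi$ is at most $40$. Thus $\|\Xi\|\le40$ for every signal and every dimension, and $\E\|V^T\bs\xi\|^2\le40\|V\|_F^2$. Substituting in (\ref{noise}) proves (\ref{h2}) with
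\[
E_0=120\|V\|_F^2 .
\]

By (\ref{case2}) and (\ref{wbound}), $0<W\le E_0$ and $W^2/E_0\ge\beta^2\|V\|_F^2/480$. Finally, (\ref{split}) and (\ref{case2}) give $\Lambda(K)\le2\ell^2\|V\|_F^2/\alpha^2$. This establishes (\ref{goal}) and completes the proof.

\begin{thebibliography}{99}
\bibitem{avr} E. Akyol, K. Viswanatha, and K. Rose, ``On conditions for linearity of optimal estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012; arXiv:1104.1217.
\bibitem{arb} E. Akyol, K. Rose, and T. Ba\c{s}ar, ``On optimal jamming over an additive noise channel,'' arXiv:1303.3049, 2013.
\bibitem{bdlp} L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, ``$L^1$ estimation: On the optimality of linear estimators,'' arXiv:2309.09129, 2023.
\bibitem{bdlp2} L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, ``Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise,'' arXiv:2401.16701, 2024.
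\bibitem{cohen} A. Cohen, ``All admissible linear estimates of the mean vector,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{klr} A. M. Kagan, Yu. V. Linnik, and C. R. Rao, ``On a characterization of the normal law based on a property of the sample average,'' \emph{Sankhy\=a A}, vol. 27, 1965.
\bibitem{ks} A. M. Kagan and O. V. Shalaevskii, ``Admissibility of the estimate of least squares. Unusual property of the normal law,'' \emph{Math. Notes}, vol. 6, pp. 508--512, 1969.
\bibitem{cpw} F. P. Calmon, Y. Polyanskiy, and Y. Wu, ``Strong data processing inequalities for input constrained additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{dp} A. Dytso and H. V. Poor, ``Estimation in Poisson noise: Properties of the conditional mean estimator,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, 2020.
\bibitem{bbey} D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, ``Optimal M-estimation in high-dimensional regression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
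\bibitem{dm} D. Donoho and A. Montanari, ``High dimensional robust M-estimation: Asymptotic variance via approximate message passing,'' \emph{Probab. Theory Related Fields}, vol. 166, 2016.
\bibitem{fgrs} M. Fathi, L. Goldstein, G. Reinert, and A. Saumard, ``Relaxing the Gaussian assumption in shrinkage and SURE in high dimension,'' arXiv:2004.01378, 2020.
\bibitem{dude} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u, and M. J. Weinberger, ``Universal discrete denoising: Known channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 1, 2005.
\bibitem{stein55} C. Stein, ``A necessary and sufficient condition for admissibility,'' \emph{Ann. Math. Statist.}, vol. 26, 1955.
\bibitem{stein81} C. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
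\bibitem{sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge Univ. Press, 1999.
\bibitem{svh} F. W. Steutel and K. van Harn, \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.
\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
\bibitem{lnp} M. Ledoux, I. Nourdin, and G. Peccati, ``Stein's method, logarithmic Sobolev and transport inequalities,'' \emph{Geom. Funct. Anal.}, vol. 25, 2015.
\bibitem{ah} B. Arras and C. Houdr\'e, \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer, 2019.
\bibitem{ags} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\end{thebibliography}
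\end{document}
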